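# A Two-Coloring Proof that Collective Learning Boosts GNN Expressiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing Graph Neural Networks (GNNs) cannot separate nodes that the Weisfeiler-Lehman (WL) test confuses. Hang, Neville and Ribeiro showed that *collective learning*, which averages a GNN over sampled predicted labels, is strictly more expressive than an optimal WL-GNN. We derive their theorem from one fact: a square has a proper two-coloring and a triangle does not. The proof uses two layers and computes no probabilities. It covers any number $C\ge2$ of classes, any iteration, any learned softmax sampler, and both unlabeled and partially labeled graphs.

## 1 Introduction

A GNN builds the representation of a node by repeatedly combining its state with the states of its neighbors. Such networks, called WL-GNNs, distinguish no more nodes than the WL test does [6, 12]. Hang, Neville and Ribeiro [3] proposed to sample labels from the model's own predictions, feed them back as inputs, and average the outputs. Their main result [3, Theorem 2] is that this procedure, CL-GNN, is strictly more expressive than an optimal WL-GNN.

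The difficulty lies in the averaging. A single sample easily breaks ties between nodes. The theorem requires that the *means* differ for non-isomorphic nodes and agree for isomorphic ones.

In this work, we meet both requirements with a standard tool from distributed computing, the local verification of a two-coloring [2]. We read the sampled labels as colors and ask each node whether its cycle is properly colored. The nodes of a triangle always answer no. The nodes of a square always agree with one another, and they sometimes answer yes.

**Contributions.** We give a short, self-contained proof of the theorem of [3] (Theorem 1). The proof does not use independence, symmetry or any moment of the sampled labels. We then show that the same network works with finitely many samples (Corollary 1), and that its two layers cannot be reduced to one (Proposition 1). The theorem depends on neither addition.

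## 2 Problem formulation

Let $G=(V,E,X)$ be a finite graph with attributes $X_v$ and neighborhoods $N(v)$. Two nodes are *isomorphic* if an attribute-preserving automorphism maps one to the other. A $d$-layer *message-passing computation* starts from an input row $h^0_v$ at each node, sets

$$h^{\ell}_v=\varphi_\ell\big(h^{\ell-1}_v,\ \{\!\{h^{\ell-1}_u:u\in N(v)\}\!\}\big),\qquad \ell=1,\dots,d, \tag{1}$$

and outputs the real vectors $h^d_v$. Double braces denote a multiset.

A *WL-GNN* is a parameterized family of such computations, with depth and width counted among the parameters. It is *optimal*, written $\mathrm{WLGNN}^\star$, if it is at least as expressive as every other WL-GNN: on any finite collection of inputs, it can reproduce any computation (1). The proof in [3] uses this freedom when it chooses a most-expressive multiset function for each layer.

Every WL-GNN that matches the WL test and ends in a trainable multilayer perceptron, such as GIN [12], is optimal in this sense. Indeed, on the disjoint union of the inputs, the output of (1) is a function of the stable WL color, by induction on $\ell$. The network can give distinct colors distinct vectors, and a perceptron can send finitely many distinct vectors to any prescribed values.

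Following [3], a parameterized representation $\Gamma$ *identifies* $G$ if, for some choice of parameters,

$$\Gamma(G)_u=\Gamma(G)_v\iff u\text{ and }v\text{ are isomorphic},\qquad\text{for all }u,v\in V.$$

The *identifiable set* $\mathcal G(\Gamma)$ consists of the graphs that $\Gamma$ identifies. One representation is *strictly more expressive* than another if its identifiable set strictly contains the other's.

Our analysis is guided by the following hypothesis, which Section 4 confirms.

**Hypothesis 1.** *To go beyond WL-GNNs, collective learning needs only that its sampler rule out no labeling.*

The reason is that the mean of a yes/no output is then positive exactly when some labeling produces a yes.

## 3 The framework: *Collective Learning*

We recall the representation of [3]. There are $C\ge2$ classes, and labels are one-hot vectors. Labels $Y_v$ are observed on a set $V_L\subset V$. Iteration $t\ge1$ has three steps.

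**Step 1. Masking.** A mask reveals the observed labels of a set $R\subseteq V_L$. In the *test-unlabeled* scenario, $R=\emptyset$. In the *test-partial* scenario, $R$ may be any subset of $V_L$.

**Step 2. Sampling.** Each node independently draws

$$\hat Y_v\sim\mathrm{Categorical}\big(\mathrm{softmax}(W_{t-1}Z^{(t-1)}_v+b_{t-1})\big).$$

Its label input is $L_v=Y_v$ if $v\in R$, and $L_v=\hat Y_v$ otherwise. Softmax probabilities are positive, so **every labeling of $V\setminus R$ has positive probability.**

**Step 3. Averaging.** The component GNN is run on the input rows $(X_v,L_v)$, and

$$Z^{(t)}_v=\mathbb E_{\hat Y}\big[\mathrm{GNN}((X,L),E;\Theta_t)_v\big]. \tag{2}$$

The initial representation $Z^{(0)}$ is computed with zeros in place of $\hat Y$. We write $\text{CL-GNN}^\star$ for the representation (2) with component $\mathrm{WLGNN}^\star$.

The baseline $\mathrm{WLGNN}^\star$ is run on $X$. In the appendix of [3], both models also receive the revealed labels in separate columns. That variant is covered below by counting those columns as part of $X$.

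## 4 Collective learning analysis

*What can an average over sampled labels detect that message passing cannot?* It can detect whether a short cycle admits a proper two-coloring. This section states the consequences, and the supplementary material proves them.

### 4.1 Expressive power of CL-GNN

**Theorem 1** (Hang, Neville and Ribeiro [3, Theorem 2]). *For every optimal WL-GNN, every $C\ge2$ and every $t\ge1$, in both scenarios,*

$$\mathcal G(\mathrm{WLGNN}^\star)\subsetneq\mathcal G(\text{CL-GNN}^\star).$$

Our proof chooses only $\Theta_t$. The mask and all parameters of earlier iterations may be fixed arbitrarily, for instance by training. The only property of the sampler it uses is the positivity noted in Step 2, which confirms Hypothesis 1. The separating graph $G_0$ is simple, undirected and connected, with eight nodes.

In practice, the expectation (2) is estimated by Monte Carlo. Our network gives isomorphic nodes of $G_0$ equal outputs on every sample, so the estimate can also identify the graph exactly.

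**Corollary 1.** *For the graph and network in the proof of Theorem 1, replace the expectation at iteration $t$ by an average over $K$ independent samples. This average identifies $G_0$ with probability $1-(1-q)^K$, where $q>0$ does not depend on $K$.*

### 4.2 How many layers collective learning needs

Two layers is the least depth at which the separation can occur on simple graphs.

**Proposition 1.** *Consider a simple graph in the test-unlabeled scenario, and suppose that every iteration uses a one-layer component. Then nodes with the same stable WL color have the same representation $Z^{(t)}$, for every $t$.*

## 5 Related work

**On collective learning.** The proof of Hang et al. [3] works on a ten-node graph. It follows one specially labeled node along walks of up to three hops, and argues that no other sample produces the same pattern. It then passes from distinct values to distinct means. A separate symmetry argument gives equal means for isomorphic nodes. We keep their argument for the inclusion, which is to ignore the labels, and replace the rest. Jang et al. [4] prove a graph-level analogue for diffusion models through an aggregated WL test.

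**On random features and moments.** Averaging over random inputs to gain expressiveness goes back to Murphy et al. [7]. Sato et al. [11] and Abboud et al. [1] use random features as node identifiers, which a fixed number of classes does not generally supply.

The shortest earlier separations we know use second moments. Kanatsoulis and Ribeiro [5] obtain closed-walk counts from the variance of a filtered white signal. Peltonen et al. [10] use Hutchinson's identity $\mathbb E[z_v(A^kz)_v]=(A^k)_{vv}$, where $A$ is the adjacency matrix and $z$ consists of independent fair signs. Nerem et al. [8, Proposition 26] separate pairs of triangles from hexagons by detecting three-step returns, with two colors and three layers.

These arguments could be adapted to Theorem 1 by tuning the sampler to give centered, uncorrelated inputs, proving the moment identity, and counting closed walks. Our proof has none of these steps, and it leaves the learned sampler as it is.

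**On one-sided tests.** The closest arguments to ours use an event that is possible in one graph and impossible in another. This idea is present in [3]. Papp et al. [9, Example 1] use it with two layers, comparing node-dropout patterns on 4-cycles and 8-cycles. Nerem et al. [8] use it to detect $k$-node trees by color coding with $k$ colors.

Our event is the standard one-bit certificate of bipartiteness; see Göös and Suomela [2]. The triangle and square are a folklore failure case for the WL test, and cycles joined to a hub also appear in [9]. What we add is the use of this certificate in (2). It needs only two classes. It is also a property of a whole cycle, so it gives both the equalities and the inequalities that identification requires.

## 6 Conclusion

We asked what collective learning needs in order to exceed an optimal WL-GNN. It is enough to have a sampler that excludes no labeling and two layers that check a two-coloring.

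## 7 Potential limitations

As in [3], the theorem asserts that suitable parameters exist. It does not assert that training finds them. Both proofs rely on choosing the functions that the component computes. We make no claim about a single frozen injective encoding, since different distributions can have the same mean.

---

# Supplementary Material

## A Proof of Theorem 1

```
      1          4 --- 5
     / \         |     |        and a hub joined to 1, ..., 7
    2 - 3        7 --- 6
```

*Figure 1: The graph $G_0$.*

**Theorem 1** (restated). *For every optimal WL-GNN, every $C\ge2$ and every $t\ge1$, in both scenarios, $\mathcal G(\mathrm{WLGNN}^\star)\subsetneq\mathcal G(\text{CL-GNN}^\star)$.*

*Proof.* A fixed graph has finitely many label inputs $L$. By optimality, we may therefore take any message-passing computation as the component in (2).

*The inclusion.* If a WL-GNN identifies $G$, let the component ignore $L$ and run that network on $X$. Then (2) equals the output of that network, so $\text{CL-GNN}^\star$ identifies $G$.

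*The graph.* Let $G_0$ consist of a triangle, a disjoint square, and a hub joined to all seven cycle nodes (Figure 1). The cycle nodes share one attribute, and the hub has another. In the test-partial scenario, only the hub has an observed label. Thus every cycle node receives a sampled label, whatever the mask.

An automorphism fixes the hub and so preserves each cycle, as their lengths differ. Each cycle can be rotated. The isomorphism classes are therefore the hub, the triangle and the square.

*No WL-GNN identifies $G_0$.* The neighbors of each cycle node are the hub and two cycle nodes. The seven cycle nodes start in the same state, so by (1) they share a state after every layer.

*$\text{CL-GNN}^\star$ identifies $G_0$.* Call the hub black. Call a cycle node green if its sampled label is class 1, and red otherwise. The color of a node can be read from its input row. Use these two layers:

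1. A node keeps its color, and raises a flag if some neighbor has the same color.
2. The hub outputs $2$. Every other node outputs $1$ if none of its neighbors is flagged, and $0$ otherwise.

The flagged nodes are exactly the endpoints of monochromatic cycle edges. For a node $v$ of a triangle or a square, every edge of that cycle has an endpoint adjacent to $v$. Hence **a cycle node outputs $1$ exactly when its cycle has no monochromatic edge.**

On the triangle this never happens, because two of its three nodes share a color. On the square it happens when green and red alternate, an event of some probability $q>0$. Therefore

$$Z^{(t)}_v=\begin{cases}0&\text{on the triangle},\\ q&\text{on the square},\\ 2&\text{at the hub}.\end{cases}$$

Since $0<q\le1$, these three values are distinct, and $\text{CL-GNN}^\star$ identifies $G_0$. ∎

The attribute of the hub is only a convenience. If all attributes are equal, one preliminary layer recognizes the hub as the only node of degree 7, and the rest of the proof is unchanged.

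## B Proof of Corollary 1

*Proof.* Every sample gives the output $2$ at the hub, $0$ on the triangle, and a common value in $\{0,1\}$ on the square. The average therefore identifies $G_0$ exactly when at least one sample alternates around the square. For $K$ independent samples, this has probability $1-(1-q)^K$. ∎

## C Proof of Proposition 1

*Proof.* Let $u$ and $v$ have the same stable WL color. By stability, there is a color-preserving bijection $N(u)\to N(v)$. The graph has no loops, so adding $u\mapsto v$ extends it to a bijection $\pi:N(u)\cup\{u\}\to N(v)\cup\{v\}$. Nodes of equal color have equal attributes, so $Z^{(0)}_u=Z^{(0)}_v$.

Suppose that $Z^{(t-1)}$ is constant on each color class. Then so is the distribution of the sampled label of a node. The labels are independent, so $\pi$ carries the joint distribution of the input rows on $N(u)\cup\{u\}$ to that on $N(v)\cup\{v\}$. The one-layer outputs at $u$ and $v$ thus have the same distribution, and $Z^{(t)}_u=Z^{(t)}_v$. The claim follows by induction on $t$. ∎
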